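# The Gradient Complexity of Optimal Reproducibility in Smooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradients carry errors of size $\delta$, the best known guarantee for smooth convex minimization is that two $\epsilon$-optimal runs end within squared distance $O(\delta^2/\epsilon^2)$. This order is optimal for span methods. Gradient descent attains it with $O(1/\epsilon)$ queries. Zhang, Yang, Karbasi and He reduced the query count to $\tilde O(1/\sqrt\epsilon)$ with the larger deviation $O(\delta^2/\epsilon^{5/2})$, and conjectured that their framework cannot avoid this loss. We show that the number of queries a deterministic algorithm needs for deviation $O(\delta^2/\epsilon^2)$ is

$$\Theta\Big(\min\Big\{\frac1\epsilon,\ \frac1{\sqrt\epsilon}\log\frac\epsilon\delta\Big\}\Big).$$

The upper bound refutes that conjecture. The lower bound needs no span assumption. It shows that the logarithm is unavoidable, and that acceleration disappears when $\delta$ is exponentially small. We also treat simultaneous errors in the gradients and the initial point, and show that coordinate-free span methods cannot avoid a logarithmic overhead under inexact initialization.

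## 1 Introduction

Running the same training procedure twice rarely gives the same model, because rounding errors and initial points vary between runs. Ahn et al. [1] made this a question in oracle complexity: among algorithms that return $\epsilon$-optimal points from $\delta$-inexact information, how small can the squared distance between two outputs be? For smooth convex objectives and span methods, they found the answer $\Theta(\delta^2)$ for inexact initialization and $\Theta(\delta^2/\epsilon^2)$ for inexact gradients. Gradient descent (GD) attains both. They conjectured that, with inexact gradients, its $1/\epsilon$ query count is necessary.

Zhang, Yang, Karbasi and He [14] showed that regularization makes acceleration compatible with reproducibility. Their method uses $\tilde O(1/\sqrt\epsilon)$ queries and has optimal deviation under inexact initialization. Under inexact gradients it has deviation $O(\delta^2/\epsilon^{5/2})$ and requires $\delta=O(\epsilon^{5/4})$. Its query bounds also contain a factor that grows like $\log(1/\delta)$. Two of their open problems are to recover the optimal deviation and to remove the logarithms. Both are part of one question: *how many gradients does optimal reproducibility cost?*

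### 1.1 Our Contributions

**Table 1.** Smooth convex minimization with a $\delta$-inexact gradient oracle. The smoothness constant and the initial distance are set to one.

| Result | Noise level | Queries | Squared deviation |
|---|---|---|---|
| GD [1] | $\delta\lesssim\epsilon$ | $O(1/\epsilon)$ | $O(\delta^2/\epsilon^2)$ |
| Regularized acceleration [14] | $\delta\lesssim\epsilon^{5/4}$ | $\tilde O(1/\sqrt\epsilon)$ | $O(\delta^2/\epsilon^{5/2})$ |
| **Upper bound (Thm. 3.2)** | $\delta\lesssim\epsilon$ | $O(\min\{1/\epsilon,\ \log(\epsilon/\delta)/\sqrt\epsilon\})$ | $O(\delta^2/\epsilon^2)$ |
| Classical lower bound [8, 9] | any | $\Omega(1/\sqrt\epsilon)$ | no requirement |
| **Lower bound (Thm. 3.3)** | $\delta\lesssim\epsilon$ | $\Omega(\min\{1/\epsilon,\ \log(\epsilon/\delta)/\sqrt\epsilon\})$ | $O(\delta^2/\epsilon^2)$ required |

First, we obtain the optimal deviation at an accelerated rate throughout the range $\delta=O(\epsilon)$. The method is an instance of the framework of [14], so it refutes the conjecture made there. It also tolerates an inexact initial point at the same time.

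Second, we prove a lower bound for all deterministic algorithms that matches the upper bound up to a constant. This is the main contribution. It also determines when the conjecture of [1] holds for such algorithms: exactly when $\log(\epsilon/\delta)=\Omega(1/\sqrt\epsilon)$.

Third, for inexact initialization we prove that coordinate-free span methods need $\Omega(\min\{1/\epsilon,\sqrt{\log(1/\delta)/\epsilon}\})$ queries. This bound rules out removing the logarithm, but it does not match the upper bound in general.

### 1.2 Related Works

**Stability.** Attia and Koren [2] proved that Nesterov's method can amplify a perturbation exponentially, and later built stable accelerated methods by regularization [3]. The instability result concerns one particular method. Chen, Jin and Yu [5] derive trade-offs between uniform stability and convergence from statistical lower bounds. We know of no earlier query lower bound for smooth reproducible minimization that exceeds the classical one.

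**Inexact Gradient Oracles.** The conjecture in [14] rests on a lower bound of Devolder, Glineur and Nesterov [7] for a more general oracle. Vasin and Gasnikov [11, Remark 2.1] point out that this bound does not automatically transfer to absolute gradient errors. Their own lower bound concerns convergence under relative errors. It has been known since d'Aspremont [6] that suitable accelerated schemes do not accumulate absolute errors on bounded sets, and Vasin et al. [12] handle unbounded sets by bounding the trajectory. Our upper bound is a short combination of these ideas with restarts and the regularization of [14].

**Lower-bound Techniques.** We use resisting oracles built from maxima of affine functions [9], smoothing by infimal convolution [8], and random embeddings that remove span assumptions [13]. To these we add a multiscale convex function and a way to make one objective consistent with two nearby runs.

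## 2 Preliminaries in Algorithmic Reproducibility

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and $[T]=\{1,\dots,T\}$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz.

**Assumption 2.1.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $F:\mathbb R^d\to\mathbb R$ is convex and $\ell$-smooth. Each initial point $x_0\in\mathcal X$ is within distance $D$ of a minimizer of $F$ over $\mathcal X$.

A point $x\in\mathcal X$ is *$\epsilon$-optimal* if $F(x)-\min_{\mathcal X}F\le\epsilon$. Throughout,

$$\kappa:=\ell D^2/\epsilon\ge1 .$$

**Definition 2.2** ([1, 14]). A *$\delta$-inexact gradient oracle* is a map $G$ with $\|G(x)-\nabla F(x)\|\le\delta$ for all $x\in\mathcal X$. Two runs may use different such maps. A *$\delta_0$-inexact initialization oracle* gives two runs initial points at distance at most $\delta_0$.

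A *deterministic algorithm* knows $\mathcal X$, $x_0$ and all numerical parameters. Its queries and its output lie in $\mathcal X$ and are arbitrary Borel functions of the earlier oracle answers.

**Definition 2.3.** An algorithm is *$K$-reproducible* if, for every $F$ satisfying Assumption 2.1 and any two $\delta$-inexact gradient oracles, its two outputs from the same $x_0$ are $\epsilon$-optimal and satisfy

$$\|\hat x-\hat x'\|\le K\delta D^2/\epsilon .$$

Let $T_K$ be the least number of queries for which such an algorithm exists for every $d$, $\mathcal X$ and $x_0$.

A constant $K$ corresponds to the squared deviation $O(\delta^2/\epsilon^2)$.

## 3 Deterministic Gradient Oracle for Minimization Problems

**Theorem 3.1 (Main theorem).** *Fix $K\ge32$. For all sufficiently large $\kappa$ and all $0<\delta\le\epsilon/(32D)$,*

$$T_K=\Theta\Big(\min\Big\{\kappa,\ \sqrt\kappa\,\log\frac{\epsilon}{\delta D}\Big\}\Big).$$

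*The constants and the threshold on $\kappa$ depend only on $K$.*

The theorem follows from Theorems 3.2 and 3.3 below. All proofs are in the appendices.

### 3.1 Restarts Recover the Optimal Deviation

As in [14], we minimize $F_r(x)=F(x)+\frac r2\|x-x_0\|^2$ with $r=\epsilon/D^2$. Our base algorithm is the accelerated scheme of Auslender and Teboulle [4], restarted at regular intervals.

> **Algorithm 1.** Input: $x_0$ and a number of stages $S$.
>
> Set $N=\lceil8\sqrt\kappa\rceil$, $a_t=t/(4\ell)$, $A_t=t(t+1)/(8\ell)$ and $x^{(0)}=x_0$.
>
> For $k=1,\dots,S$, set $u_0=z_0=x^{(k-1)}$ and compute, for $t=1,\dots,N$,
>
> $$y_t=\frac{A_{t-1}u_{t-1}+a_tz_{t-1}}{A_t},\qquad z_t=\Pi_{\mathcal X}\big(z_{t-1}-a_t[G(y_t)+r(y_t-x_0)]\big),\qquad u_t=\frac{A_{t-1}u_{t-1}+a_tz_t}{A_t}.$$
>
> End the stage with $x^{(k)}=u_N$.
>
> Output: $x^{(S)}$.

**Theorem 3.2.** *Under Assumption 2.1, let the initialization be $\delta_0$-inexact and the gradients $\delta$-inexact, with $0\le\delta\le\epsilon/(32D)$. Suppose $\varrho:=\delta_0+\delta D^2/\epsilon>0$. Each of the following methods returns $\epsilon$-optimal points with $\|\hat x-\hat x'\|\le32\varrho$:*

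1. *Algorithm 1 with $S=\max\{1,\lceil\log_2(D/\varrho)\rceil\}$, which makes $S\lceil8\sqrt\kappa\rceil$ queries;*
2. *averaged projected GD with stepsize $1/\ell$ and $\lceil\kappa\rceil$ queries.*

For $\delta_0=0$, Algorithm 1 solves the regularized problem to accuracy $O(\delta^2/r)$, whereas the guarantee in [14] is $O(\sqrt{\ell/r}\,\delta^2/r)$. This accounts for both the smaller deviation and the wider range of $\delta$. Part 2 is essentially due to [1].

### 3.2 A Matching Lower Bound

**Theorem 3.3.** *For every $K\ge1$ there are $c_K,\kappa_K>0$ with the following property. Let $\kappa\ge\kappa_K$ and $0<\delta\le\epsilon/(32D)$. Let $\mathcal X$ be the ball of radius $D$ around $x_0$, in a sufficiently large dimension. Then every $K$-reproducible deterministic algorithm needs at least*

$$c_K\min\Big\{\kappa,\ \sqrt\kappa\,\log\frac{\epsilon}{\delta D}\Big\}$$

*queries.*

In the proof, two runs receive rotated copies of the same answers. Accuracy forces the output to put total weight $\Omega(\kappa)$ on certain answers, and this weight magnifies the rotation. The difficulty is to keep both copies consistent with a single convex function. We can do so along coordinates that stop influencing the function after a short displacement.

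Our function has $J$ levels of such coordinates at geometrically decreasing scales, where $J$ is of order $\min\{\sqrt\kappa,\log(\epsilon/(\delta D))\}$. Progress at one level moves the algorithm into an unused region of the finer levels. Hence many levels remain usable unless the algorithm makes $\Omega(J\sqrt\kappa)$ queries.

**Remark.** The bound grows as $\delta$ decreases because the required agreement between runs becomes stricter. In particular, a query budget that suffices for every $\delta$ must be $\Omega(\kappa)$. In this uniform sense GD is optimal.

### 3.3 Inexact Initialization Oracle

Now let gradients be exact and $\mathcal X=\mathbb R^d$. A *coordinate-free span method* forms each query, and its output, as $x_0+\sum_s c_s\nabla F(x_s)$ over the earlier queries $x_s$. The coefficients may be arbitrary functions of the inner products among the gradients seen so far. GD, Nesterov's method, its regularized version in [14], and Algorithm 1 are all of this form.

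**Theorem 3.4.** *Let $K\ge1$, $\kappa\ge32$ and $0<\delta_0\le D/e$. Suppose that, in every dimension, a coordinate-free span method with $T\ge1$ queries returns $\epsilon$-optimal points with $\|\hat x-\hat x'\|\le K\delta_0$ under $\delta_0$-inexact initialization. Then*

$$T\ge\min\Big\{\frac{\kappa}{512K},\ \sqrt{\frac{\kappa\log(D/\delta_0)}{256K}}\Big\}.$$

## 4 Conclusion

With inexact gradients, the deterministic query complexity of optimal reproducibility is attained by the better of GD and restarted regularized acceleration. Several questions remain open. For inexact initialization, our bounds differ by a factor of up to $\sqrt{\log(D/\delta_0)}$, and the lower bound covers only coordinate-free span methods. Theorem 3.3 does not cover randomized algorithms or low dimensions, and we have not optimized its dependence on $K$. We also do not know whether the logarithms in the minimax results of [14] are necessary.

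## Appendix A. Upper Bounds

Let $x^*$ be a minimizer of $F$ on $\mathcal X$ with $\|x^*-x_0\|\le D$, and let $x_r^*$ be the minimizer of $F_r$ on $\mathcal X$. The inequalities $F_r(x_r^*)\le F_r(x^*)$ and $F(x_r^*)\ge F(x^*)$ give $\|x_r^*-x_0\|\le D$. Since $r\le\ell$, the function $F_r$ is $2\ell$-smooth.

**Lemma A.1.** *Suppose a stage of Algorithm 1 starts within distance $R$ of $x_r^*$, where $R\ge32\delta/r$. Then $F_r(u_N)-F_r(x_r^*)\le rR^2/8$ and $\|u_N-x_r^*\|\le R/2$.*

*Proof.* We have $u_t-y_t=(a_t/A_t)(z_t-z_{t-1})$ and $2\ell a_t^2\le A_t$. Smoothness at $y_t$, followed by convexity, gives

$$A_tF_r(u_t)\le A_{t-1}F_r(u_{t-1})+a_tF_r(x_r^*)+a_t\langle\nabla F_r(y_t),z_t-x_r^*\rangle+\tfrac12\|z_t-z_{t-1}\|^2 .$$

Write $d_t=\|z_t-x_r^*\|$. The optimality condition of the projection and the error bound give

$$a_t\langle\nabla F_r(y_t),z_t-x_r^*\rangle\le\tfrac12d_{t-1}^2-\tfrac12d_t^2-\tfrac12\|z_t-z_{t-1}\|^2+a_t\delta d_t .$$

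Let $\bar d=\max_{t\le N}d_t$. Summing these inequalities, we get for each $t\le N$

$$A_t\big(F_r(u_t)-F_r(x_r^*)\big)+\tfrac12d_t^2\le\tfrac12R^2+A_N\delta\bar d .$$

Hence $\bar d^2\le R^2+2A_N\delta\bar d$, so $\bar d\le R+2A_N\delta$. Since $8/r\le A_N\le12/r$,

$$F_r(u_N)-F_r(x_r^*)\le\frac{rR^2}{16}+\delta R+\frac{24\delta^2}r\le\frac{rR^2}8 .$$

The distance bound follows from $r$-strong convexity. ∎

*Proof of Theorem 3.2.* For part 1, apply Lemma A.1 in stage $k$ with $R=\max\{2^{1-k}D,32\delta/r\}\le D$. By induction,

$$\|x^{(S)}-x_r^*\|\le\max\{2^{-S}D,16\delta/r\}\le\max\{\varrho,16\delta/r\}.$$

Moreover,

$$F(x^{(S)})\le F_r(x^{(S)})\le F_r(x^*)+rD^2/8\le F(x^*)+5\epsilon/8 .$$

The map $x_0\mapsto x_r^*$ is a proximal map and hence nonexpansive (see also [14, Section 3.1]). Two outputs therefore differ by at most $\delta_0+2\max\{\varrho,16\delta/r\}\le32\varrho$.

For part 2, let $x_t=\Pi_{\mathcal X}(x_{t-1}-G(x_{t-1})/\ell)$ for $t\le T=\lceil\kappa\rceil\le2\kappa$, and output the average of $x_1,\dots,x_T$. The exact projected gradient step is nonexpansive and fixes $x^*$. So two runs stay within $\delta_0+2T\delta/\ell\le4\varrho$ of each other, and $\|x_t-x^*\|\le D+T\delta/\ell\le2D$. Smoothness, convexity and the projection inequality give

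$$F(x_t)-F(x^*)\le\tfrac\ell2\big(\|x_{t-1}-x^*\|^2-\|x_t-x^*\|^2\big)+2\delta D .$$

Averaging bounds the error of the output by $\epsilon/2+2\delta D\le\epsilon$. ∎

## Appendix B. Lower Bounds

Replacing $F$ by $F(D\,\cdot)/(\ell D^2)$, we may assume $\ell=D=1$, so that $\kappa=1/\epsilon$. Symbols are not carried over from Appendix A. An *isometry* is a linear map $U$ with $U^\top U=I$.

### B.1 Useful Lemmas

For a finite convex function $H$, the Moreau envelope $x\mapsto\min_p\{H(p)+\frac12\|x-p\|^2\}$ is convex, $1$-smooth and at most $H$. The minimizer $p$, called the *proximal point* of $x$, is characterized by $x-p\in\partial H(p)$. The gradient of the envelope at $x$ is $x-p$.

The first lemma makes one objective consistent with two rotated runs.

**Lemma B.1.** *Let $H$ be a finite convex function on a Euclidean space $\mathcal E$. Let $U,U':\mathcal E\to\mathbb R^d$ be isometries such that $C=U^\top U'$ is symmetric. Let $f$ be the Moreau envelope of $X\mapsto\max\{H(U^\top X),H(U'^\top X)\}$. If $g\in\partial H(p)$ and $H(Cp)\le H(p)$, then*

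$$\nabla f(U(p+g))=Ug,\qquad\nabla f(U'(p+g))=U'g .$$

*Also, $\|Ux-U'x\|^2=2x^\top(I-C)x$ for every $x\in\mathcal E$.*

*Proof.* At $Up$ the two terms of the maximum are $H(p)$ and $H(Cp)$. The first attains the maximum, so $Ug$ is a subgradient there. Hence $Up$ is the proximal point of $U(p+g)$. The claim for $U'$ is symmetric, and the last identity follows by expanding the square. ∎

The second lemma removes the span assumption. Fix $\mathcal E$ and $T$. An *answering rule* receives points $x_1,\dots,x_T$ one at a time and deterministically returns $\hat g_1,\dots,\hat g_T\in\mathcal E$. It requires

$$x_t\in\mathcal L_{t-1}:=\operatorname{span}\{\hat g_1,\dots,\hat g_{t-1}\}.$$

A *transcript* is such a sequence together with a final point $x_{T+1}\in\mathcal L_T$.

**Lemma B.2.** *Fix an answering rule, a number $\eta>0$, and an assignment of a diagonal matrix $0\preceq C\preceq I$ to each transcript. Let $d$ be sufficiently large, and consider any $T$-query deterministic algorithm on the unit ball of $\mathbb R^d$. Then there are a transcript with all $\|x_t\|\le1$ and isometries $U,U':\mathcal E\to\mathbb R^d$ such that:*

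1. *$U^\top U'$ is the matrix $C$ assigned to the transcript.*
2. *Given the answers $U\hat g_1,\dots,U\hat g_T$, the algorithm's queries $X_1,\dots,X_T$ and output $X_{T+1}$ satisfy $\|\Pi X_t-Ux_t\|\le2\eta$. Here $\Pi$ is the orthogonal projection onto $U\mathcal E+U'\mathcal E$.*
3. *Statement 2 also holds with $U'$ in place of $U$.*

*Proof.* For every subspace of $\mathcal E$, fix a finite ordered $\eta$-net of its unit ball. Given an isometry $U$, simulate the algorithm as follows. When it produces $X_t$, project $U^\top X_t$ onto $\mathcal L_{t-1}$ and let $x_t$ be the first nearest net point. If $t\le T$, answer $U\hat g_t$.

The number of possible transcripts is bounded by a finite $\mathcal N$ that does not depend on $d$ or on the algorithm. For a fixed prefix $x_1,\dots,x_{t-1}$, both the occurrence of this prefix and the ensuing $X_t$ depend only on the restriction of $U$ to $\mathcal L_{t-1}$.

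For a uniformly random $U$, some transcript has probability at least $1/\mathcal N$. Fix it, and let $C$ be its matrix. Put $k=2\mathcal N$, and let $W=(W_0,\dots,W_k)$ be a uniformly random isometry from $\mathcal E^{k+1}$ to $\mathbb R^d$. Define

$$U_i=W_0C^{1/2}+W_i(I-C)^{1/2},\qquad i\in[k].$$

Each $U_i$ is a uniformly random isometry, and $U_i^\top U_{i'}=C$ for $i\ne i'$.

In the simulation with $U_i$, let $X_t^\perp$ be the component of $X_t$ orthogonal to $U_i\mathcal L_{t-1}$. Fix a prefix and condition on the restriction of $U_i$ to $\mathcal L_{t-1}$. This determines $X_t^\perp$ and fixes $W$ on one subspace. On the orthogonal complement of that subspace, $W$ remains a uniformly random isometry into $(U_i\mathcal L_{t-1})^\perp$. Therefore

$$\mathbb E\|W^\top X_t^\perp\|^2\le\frac M{d-M},\qquad M=(k+1)\dim\mathcal E .$$

Call $i$ *successful* if $U_i$ produces the chosen transcript and $\|W^\top X_t^\perp\|\le\eta$ for all $t\le T+1$. By Markov's inequality, the expected number of successful indices is at least $2-o(1)$ as $d\to\infty$. So for large $d$, some $W$ has two successful indices. Take their isometries as $U$ and $U'$. The rounding contributes at most $\eta$ to $\|\Pi X_t-Ux_t\|$, and so does $\Pi X_t^\perp$. ∎

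### B.2 A Multiscale Convex Function

In Sections B.2–B.5, fix $\gamma\in(0,1/4]$ and integers

$$n\ge8,\qquad1\le J\le n,\qquad1\le T\le nJ/8 .$$

Let $\chi:\mathbb R\to[0,1]$ be a $C^\infty$ function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. There is an absolute constant $c_0\ge1$ such that $u\mapsto\chi(\|u\|)$ is $c_0$-Lipschitz and $c_0$-smooth in every dimension. Put $B=10^6c_0$ and $Q=12c_0B^2/\gamma$. Then

$$3c_0\sum_{s\ge1}(B^2/Q)^s\le\gamma/2. \tag{1}$$

For $z\in\mathbb R^J$ and $j\in[J]$, define the seminorm $|z|_j$ by $|z|_j^2=\sum_{i<j}B^{2(j-i)}z_i^2$. For $i<j$,

$$|z_i|\le B^{i-j}|z|_j,\qquad|z|_i\le B^{i-j}|z|_j. \tag{2}$$

A *$j$-ball* is a closed ball of radius $4$ for $|\cdot|_j$.

Suppose we are given sets $V_j\subseteq[T]$ and, for each $v\in V_j$, an *offset* $o_{j,v}$. An offset is a function of $z_1,\dots,z_{j-1}$ that is at most $3$, and is $3c_0$-Lipschitz and $3c_0$-smooth with respect to $|\cdot|_j$. For $y\in\mathbb R^{J\times T}$, define recursively in $j$

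$$\phi_j(y)=\max\Big\{0,\ \max_{v\in V_j}\big[y_{j,v}+o_{j,v}(z(y))\big]\Big\},\qquad z_j(y)=e^{-\phi_j(y)},$$

and set

$$\Phi(y)=\sum_{j=1}^JQ^{-j}\big(\phi_j(y)+\gamma z_j(y)\big).$$

We call $y_{j,v}+o_{j,v}(z(y))$ a *piece* of level $j$. It is *active* at $y$ if it equals $\phi_j(y)$. Note that $\Phi\ge0$ and $\Phi(0)\le4/(Q-1)\le1/32$.

**Lemma B.3.** *The function $\Phi$ is convex. Every subgradient at $y$ has entries $Q^{-j}q_{j,v}$, where:*

1. *$q_{j,v}\ge0$, and $q_{j,v}=0$ unless $v\in V_j$ and its piece is active at $y$;*
2. *$\sum_vq_{j,v}\le1$;*
3. *$\sum_vq_{j,v}\ge1-2\gamma$ whenever $\phi_j(y)>0$.*

*Proof.* Fix $y$, write $z=z(y)$, and choose at each level a term attaining the maximum. Denote it by $l_j(y)+o_j(z)$. Here $l_j$ is a coordinate function, or $l_j=o_j=0$ if the constant term is chosen. For $i=J,\dots,1$, define

$$\beta_i=\sum_{j>i}Q^{i-j}\alpha_j\,\partial_io_j(z),\qquad\alpha_i=1-(\gamma+\beta_i)z_i .$$

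We have $|\partial_io_j|\le3c_0B^{j-i}$ and $0<z_i\le1$. By (1) and backward induction, $|\beta_i|\le\gamma/2$ and $1-2\gamma\le\alpha_i\le1$.

Let $\Delta$ denote the change of a quantity from $y$ to an arbitrary $y'$. Smoothness of $o_j$ gives

$$\Delta\phi_j\ge\Delta l_j+\sum_{i<j}\partial_io_j(z)\,\Delta z_i-\tfrac{3c_0}2|\Delta z|_j^2 .$$

Multiply by $Q^{-j}\alpha_j$, sum over $j$, and use (1):

$$\sum_jQ^{-j}\alpha_j\Delta\phi_j\ge\sum_jQ^{-j}\Big[\alpha_j\Delta l_j+\beta_j\Delta z_j-\tfrac\gamma4(\Delta z_j)^2\Big].$$

Since $1=\alpha_j+(\gamma+\beta_j)z_j$, it follows that

$$\Delta\Phi\ge\sum_jQ^{-j}\Big[\alpha_j\Delta l_j+(\gamma+\beta_j)(z_j\Delta\phi_j+\Delta z_j)-\tfrac\gamma4(\Delta z_j)^2\Big].$$

The function $u\log u$ is $1$-strongly convex on $(0,1]$. With $z_j'=z_j(y')$, this gives

$$z_j\Delta\phi_j+\Delta z_j=z_j\log(z_j/z_j')-z_j+z_j'\ge\tfrac12(\Delta z_j)^2 .$$

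As $\gamma+\beta_j\ge\gamma/2$, we conclude that $\Delta\Phi\ge\sum_jQ^{-j}\alpha_j\Delta l_j$. So at every point $\Phi$ has a subgradient with properties 1–3. In particular, $\Phi$ is convex.

The subdifferential of a finite convex function at $y$ is the closed convex hull of the limits of its gradients at points tending to $y$ [10, Theorem 25.6]. By continuity, a piece inactive at $y$ is inactive nearby, and the inequality $\phi_j>0$ persists nearby. Gradients at nearby points therefore satisfy properties 1–3 as stated for $y$. These properties define a closed convex set, so every subgradient at $y$ has them. ∎

### B.3 The Answering Rule

Put $\lambda=16\epsilon$. Let $\mathcal E$ have an orthonormal basis consisting of $e_a$, $e_b$, the vectors $e_{j,v}$ for $j\in[J]$ and $v\in[T]$, and the vectors $e_j$ for $j\in[J]$. Write its points as

$$x=a\,e_a+b\,e_b+\sum_{j,v}\sigma_jy_{j,v}\,e_{j,v}+\sum_jw_je_j,\qquad\sigma_j^2=2n\lambda Q^{-j}.$$

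We regard $a,b,y,w$, and hence $\phi_j$ and $z$, as functions of $x$. For the current collection of pieces, let

$$H_1(x)=\lambda\big(a-\tfrac1{16}+\Phi(y)\big),\qquad H=\max\{0,H_1\}.$$

All the sets $V_j$ start empty. Round $t$ produces a point $z^t\in\mathbb R^J$ and may add $t$ to some of these sets. We say that *time $t$ lies in* a ball if $z^t$ does. Level $j$ is *open at time $t$* if every $j$-ball contains fewer than $n$ times from $V_j\cap[t-1]$. Define

$$h_{j,t}(z)=3-\frac t{n^3}-\frac1n\sum_{s\in V_j,\ s<t}\chi(|z-z^s|_j).$$

On receiving $x_t\in\mathcal L_{t-1}$, the rule takes three steps.

1. At every open level $j$, add the *trial piece* $y_{j,t}+h_{j,t}(z)$. Let $p_t$ be the proximal point of $x_t$ for the resulting $H$. Put $g_t=x_t-p_t$, $z^t=z(p_t)$ and $\phi_j^t=\phi_j(p_t)$.

2. Delete each trial piece that is inactive at $p_t$. For each active one, add $t$ to $V_j$ and replace its offset by
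$$o_{j,t}(z)=h_{j,t}(z)-2+2\chi(|z-z^t|_j).$$

3. The vector $g_t$ is a subgradient at $p_t$ of the function $H$ from step 1. So there are $\theta_t\in[0,1]$ and $q^t$ as in Lemma B.3 with
$$a(g_t)=\lambda\theta_t,\qquad y_{j,v}(g_t)=\frac{\theta_tq^t_{j,v}}{2n},\qquad b(g_t)=0,\qquad w(g_t)=0. \tag{3}$$
Put $\alpha_j^t=\sum_vq_{j,v}^t$ and return
$$\hat g_t=g_t-\lambda(e_a+e_b)+\frac{\delta\,\theta_t}{4\sqrt J}\sum_{j=1}^J\min\Big\{1,\frac{1-\alpha_j^t}{2\gamma}\Big\}e_j. \tag{4}$$

The last term of (4) has norm at most $\delta/4$.

Only open levels receive new times. Thus no $j$-ball ever contains more than $n$ times from $V_j$, and a level that closes stays closed. At each $z$, at most $n$ of the bumps in $h_{j,t}$ contribute to its value or derivatives. Hence $h_{j,t}$ is $c_0$-Lipschitz and $c_0$-smooth for $|\cdot|_j$, and

$$3/2\le h_{j,t}\le3\qquad(t\le T+1).$$

So all trial and permanent offsets meet the requirements of Section B.2.

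**Lemma B.4.** *If level $j$ is open at time $t$, then*

$$\phi_j^t\ge h_{j,t+1}(z^t)+n^{-3}. \tag{5}$$

*If $t\in V_j$, then*

$$\phi_j^t\le h_{j,t}(z^t). \tag{6}$$

*Neither step 2 of round $t$ nor any later round changes the functions $\phi_j$ near $p_t$. In particular, $g_t\in\partial H(p_t)$ for the final $H$.*

*Proof.* Since $x_t\in\mathcal L_{t-1}$, we have $y_{j,v}(x_t)=0$ for $v\ge t$. By (3), $y_{j,t}(p_t)\in[-\frac1{2n},0]$, and $y_{j,v}(p_t)=0$ for $v>t$.

If the trial piece is inactive, then $q_{j,t}^t=0$, so $y_{j,t}(p_t)=0$. Thus $\phi_j^t>h_{j,t}(z^t)=h_{j,t+1}(z^t)+n^{-3}$.

If it is active, then $h_{j,t}(z^t)-\frac1{2n}\le\phi_j^t\le h_{j,t}(z^t)$, while $h_{j,t+1}(z^t)=h_{j,t}(z^t)-\frac1n-n^{-3}$. This proves (5) and (6).

Step 2 deletes only pieces that are strictly inactive at $p_t$. It leaves the remaining offsets unchanged near $z^t$, because $\chi=1$ near $0$. A piece with index $v>t$, trial or permanent, belongs to a level that was open at time $t$. Its value at $p_t$ is at most $h_{j,v}(z^t)\le h_{j,t+1}(z^t)<\phi_j^t$. Induction on $j$ now shows that each modification leaves every $\phi_j$ unchanged near $p_t$. The final claim follows because the subdifferential of a convex function is determined locally. ∎

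From now on, $V_j$, $\Phi$ and $H$ refer to the state after round $T$.

### B.4 Counting Pieces Across Levels

The next lemma says that times which create pieces at a coarse level are spread out when seen from a finer level.

**Lemma B.5.** *Let $i<j$, and let $s$ be the earliest time lying in a given $j$-ball. The ball contains at most $8^{i-j}n$ times from $V_i\setminus\{s\}$.*

*Proof.* Suppose it contains $k\ge1$ such times, and let $t$ be the last. Put $\tau=B^{i-j}$. By (2), any two points of the ball are within $8\tau\le1$ of each other, both in $|\cdot|_i$ and in coordinate $i$. In particular, $k\le n$.

Level $i$ is open at time $t$, and hence also at time $s$. Each of the other $k-1$ times lies strictly between $s$ and $t$ and contributes a full bump at $z^t$. By (6), the Lipschitz bound on $h_{i,s+1}$, and (5),

$$\phi_i^t\le h_{i,t}(z^t)\le h_{i,s+1}(z^t)-\frac{k-1}n\le\phi_i^s-n^{-3}+8c_0\tau-\frac{k-1}n .$$

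On the other hand, $z_i^t\ge e^{-3}$ by (6), so $z_i^s\ge e^{-3}-8\tau\ge e^{-3}/2$. Therefore

$$\phi_i^s-\phi_i^t=\log(z_i^t/z_i^s)\le8\tau/z_i^s\le16e^3\tau .$$

Together these give $n^{-3}+(k-1)/n\le330c_0\tau$. Since $1\le k\le n$,

$$(k/n)^3\le n^{-3}+2(k-1)/n\le660c_0B^{i-j}\le512^{i-j}. \qquad∎$$

**Lemma B.6.** *At least $J/2$ levels $j$, called* good*, have the following properties. Level $j$ is open at every time, and there are numbers $\Lambda_v\ge1/J$ for $v\in V_j$ such that*

$$\sum_{v\in V_j}\Lambda_v\le n,\qquad o_{j,v}(z^t)-\Lambda_v\le\phi_j^t\quad\text{for all }v\in V_j,\ t\in[T]. \tag{7}$$

*Proof.* The sets $P_i=V_i\setminus\bigcup_{i'<i}V_{i'}$ are disjoint subsets of $[T]$. Put $\omega_j=\sum_{i\le j}8^{i-j}|P_i|$. Then $\sum_j\omega_j\le8T/7\le nJ/7$, so at least $J/2$ levels satisfy $\omega_j\le2n/7$. Fix such a level $j$.

By Lemma B.5, a $j$-ball contains at most

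$$1+n/7+|P_j|\le1+3n/7<n$$

times from $P_1\cup\dots\cup P_j$. This set contains $V_j$, so level $j$ is always open. Combining this count with Lemma B.5, for every $i\le j$ a $j$-ball contains at most $1+\frac87\,8^{i-j}n$ times from $P_1\cup\dots\cup P_i$.

Now count the pairs $v\le s$ in $V_j$ with $|z^s-z^v|_j\le4$. Charge each pair to a member that lies in the set $P_i$ of larger index, and consider the $j$-ball centered at that member. The number of pairs is at most

$$\sum_{i\le j}|P_i|\Big(1+\frac87\,8^{i-j}n\Big)\le T+\frac87n\omega_j\le\frac{n^2}8+\frac{16n^2}{49}\le\frac{n^2}2 .$$

Define

$$\Lambda_v=\frac1J+\frac1n\,\#\{s\in V_j:\ s\ge v,\ |z^s-z^v|_j\le4\}.$$

Then $\sum_v\Lambda_v\le T/J+n/2\le n$. The second part of (7) follows from (5) in each of three cases.

- If $v>t$, then $o_{j,v}(z^t)\le h_{j,t+1}(z^t)\le\phi_j^t$.
- If $|z^t-z^v|_j\ge2$, then $o_{j,v}(z^t)\le1\le\phi_j^t$.
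- Otherwise,
$$o_{j,v}(z^t)-\phi_j^t\le h_{j,v}(z^t)-h_{j,t+1}(z^t)\le\frac T{n^3}+\frac1n\sum_{s\in V_j,\ v\le s\le t}\chi(|z^t-z^s|_j)\le\Lambda_v .$$
The last step holds because $T/n^3\le1/J$ and every nonzero term has $|z^s-z^v|_j\le4$. ∎

### B.5 Separating Two Runs

**Lemma B.7.** *Put $c=(\delta/(4\lambda))^2$. Assume $cJQ^J\le1$ and $n\sqrt\lambda\le\gamma$. For every transcript, with final point $x=x_{T+1}$, there is a diagonal matrix $0\preceq C\preceq I$ such that:*

1. *its entries on $e_a$ and $e_b$ equal $1-c$;*
2. *$H(Cp_t)\le H(p_t)$ for all $t\in[T]$;*
3. *$\Gamma:=\sqrt{x^\top(I-C)x}$ satisfies $\Gamma\ge\dfrac{\delta\,(b(x)-a(x))}{44\gamma\lambda}$.*

*Proof.* Choose a good level $j$ with $w_j(x)^2\le2\|w(x)\|^2/J$. For $v\in V_j$, put $m_v=cQ^j/(32\Lambda_v)$, which lies in $[0,1]$. Let the diagonal entries of $C$ be:

- $0$ on $e_1,\dots,e_J$;
- $(1-c)(1-m_v)$ on $e_{j,v}$, for the chosen $j$ and $v\in V_j$;
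- $1-c$ on all other basis vectors.

Property 1 holds by definition.

*Property 2.* Let $y=y(p_t)$. Define $\tilde y$ and $\bar y$ by changing only the entries $(j,v)$ with $v\in V_j$:

$$\tilde y_{j,v}=(1-m_v)y_{j,v},\qquad\bar y_{j,v}=\max\{y_{j,v},-\Lambda_v\}.$$

Passing from $y$ to $\bar y$ does not affect the levels before $j$. By (7) it does not change $\phi_j$, so it does not affect the later levels either. Thus $\Phi(\bar y)=\Phi(y)$. Next,

$$\tilde y_{j,v}\le(1-m_v)\bar y_{j,v}\le\bar y_{j,v}+m_v\Lambda_v=\bar y_{j,v}+cQ^j/32 .$$

Taking a subgradient at $\tilde y$ and using Lemma B.3, we obtain

$$\Phi(\tilde y)\le\Phi(\bar y)+Q^{-j}\sum_vq_{j,v}(\tilde y_{j,v}-\bar y_{j,v})\le\Phi(y)+c/32 .$$

The $(a,y)$-coordinates of $Cp_t$ are $(1-c)(a(p_t),\tilde y)$. The function $H_1$ is convex and $H_1(0)\le-\lambda/32$. Hence

$$H_1(Cp_t)\le(1-c)\Big(H_1(p_t)+\frac{\lambda c}{32}\Big)-\frac{\lambda c}{32}\le(1-c)H_1(p_t)\le H(p_t).$$

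Since $H(p_t)\ge0$, property 2 follows.

*Property 3.* Level $j$ is always open, so (5) gives $\phi_j^t>0$, and Lemma B.3 gives $\alpha_j^t\ge1-2\gamma$, for every $t$. Consider the linear functional

$$\frac{b-a}\lambda+2n\sum_{v\in V_j}y_{j,v}+\frac{8\gamma\sqrt J}\delta\,w_j. \tag{8}$$

By (3) and (4), its value on $\hat g_t$ is $-\theta_t+\theta_t\alpha_j^t+\theta_t(1-\alpha_j^t)=0$. So it vanishes at $x\in\mathcal L_T$.

In the rest of the proof, all coordinates are those of $x$. By Cauchy–Schwarz and (7),

$$\Gamma^2\ge\|w\|^2+\sum_{v\in V_j}m_v\sigma_j^2y_{j,v}^2=\|w\|^2+\frac{n\delta^2}{256\lambda}\sum_{v\in V_j}\frac{y_{j,v}^2}{\Lambda_v}\ge\frac J2w_j^2+\frac{\delta^2}{256\lambda}\Big(\sum_{v\in V_j}y_{j,v}\Big)^2 .$$

Thus $\sqrt J|w_j|\le\sqrt2\,\Gamma$ and $|\sum_{v\in V_j}y_{j,v}|\le16\sqrt\lambda\,\Gamma/\delta$. Since (8) vanishes,

$$\frac{b-a}\lambda\le\big(32n\sqrt\lambda+12\gamma\big)\frac\Gamma\delta\le\frac{44\gamma\Gamma}\delta. \qquad∎$$

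### B.6 Inexact Deterministic Gradient Oracle

*Proof of Theorem 3.3.* Take $x_0=0$ and let $\mathcal X$ be the unit ball. With $\lambda=16\epsilon$ and $c=(\delta/(64\epsilon))^2$ as above, set

$$\gamma=\frac1{3520K},\qquad n=\Big\lfloor\frac\gamma{\sqrt\lambda}\Big\rfloor,\qquad J=\min\Big\{n,\ \Big\lfloor\frac{\log(1/c)}{\log(2Q)}\Big\rfloor\Big\}.$$

Choose $\kappa_K$ so that $n\ge8$. Then also $\lambda\le1/16$.

If $J=0$, then $\log(\epsilon/\delta)$ is bounded in terms of $K$. In this case the claim follows from the classical bound: in sufficiently large dimension, a deterministic method needs $\Omega(1/\sqrt\epsilon)$ exact first-order queries to $\epsilon$-minimize $1$-smooth convex functions on the unit ball [8, 9].

Suppose $J\ge1$. We show that no algorithm with $T=\lfloor nJ/8\rfloor$ queries is $K$-reproducible. This suffices, because $nJ$ is at least a $K$-dependent constant times $\min\{\kappa,\sqrt\kappa\log(\epsilon/\delta)\}$.

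Assume such an algorithm exists. By answering repeated queries from memory and adding dummy queries, we may assume that it always queries exactly $T$ distinct points. Since $cJQ^J\le c(2Q)^J\le1$, Lemma B.7 assigns a matrix $C$ to every transcript. Apply Lemma B.2 with $\eta=\delta/8$ to get a transcript and isometries $U,U'$. Let $f$ be the function of Lemma B.1 for the final $H$ of this transcript, and define

$$F(X)=f(X)-\lambda\langle U(e_a+e_b),X\rangle .$$

This function is convex and $1$-smooth, and it depends only on $\Pi X$. Assumption 2.1 holds because $\mathcal X$ is the unit ball.

*Both runs use valid oracles.* By Lemmas B.1, B.4 and B.7,

$$\nabla f(Ux_t)=Ug_t,\qquad\nabla f(U'x_t)=U'g_t .$$

By (4), Lemma B.2 and smoothness, the first run satisfies

$$\|U\hat g_t-\nabla F(X_t)\|\le\delta/4+2\eta=\delta/2 .$$

The second run has the additional error $\lambda\|(U-U')(e_a+e_b)\|=2\lambda\sqrt c=\delta/2$, so its total error is at most $\delta$. The queries within each run are distinct. Extending the answers by exact gradients elsewhere therefore gives two $\delta$-inexact oracles for $F$.

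*Accuracy forces $b-a\ge1/5$.* Since $\Phi\ge0$, we have $H\ge\lambda(a-\frac1{16})$. Taking Moreau envelopes gives $f(X)\ge\lambda(\langle Ue_a,X\rangle-\frac1{16})-\lambda^2/2$. Hence

$$F(X)\ge-\lambda\Big(\langle Ue_b,X\rangle+\frac1{16}+\frac\lambda2\Big).$$

On the other hand, $H(e_b)=H(Ce_b)=0$, so $F(Ue_b)\le-\lambda$. The first output is $\epsilon$-optimal, so the final point $x=x_{T+1}$ satisfies

$$b(x)\ge1-\frac1{16}-\frac\lambda2-\frac\epsilon\lambda-2\eta\ge\frac{13}{16}.$$

As $\|x\|\le1$, we get $a(x)\le3/5$. Thus $b(x)-a(x)\ge1/5$.

*The outputs are too far apart.* Lemma B.7 now gives $\Gamma\ge\delta/(220\gamma\lambda)=K\delta/\epsilon$. The two outputs therefore satisfy

$$\|X_{T+1}-X_{T+1}'\|\ge\|Ux-U'x\|-4\eta=\sqrt2\,\Gamma-\delta/2>K\delta/\epsilon ,$$

which contradicts $K$-reproducibility. ∎

### B.7 Inexact Initialization Oracle

*Proof of Theorem 3.4.* This proof uses only Lemma B.1, with new parameters. Put

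$$\lambda=8\epsilon\le\tfrac14,\qquad m=\log(1/\delta_0)\ge1,\qquad n=2+T/m,\qquad\sigma_k^2=\frac{(1-1/n)^{k-1}}{4n^3}.$$

On the space with coordinates $(b,u_1,\dots,u_T)$, let

$$H=\max\Big\{0,\ \lambda\big(\tfrac12-b\big)+\max\{0,\sigma_1u_1,\dots,\sigma_Tu_T\}\Big\},\qquad x_0=(0,n\sigma_1,\dots,n\sigma_T).$$

Then $\|x_0\|^2\le1/4$. Run the method from $x_0$ on the Moreau envelope of $H$, with queries $x_t$, proximal points $p_t$ and gradients $g_t$. Each gradient has the form

$$g_t=\theta\Big(-\lambda e_b+\sum_kq_k\sigma_ke_k\Big).$$

Here $\theta\in[0,1]$, $q\ge0$, $\sum_kq_k\le1$, and $q$ is supported on the terms that attain the inner maximum at $p_t$.

We claim that $\theta q_k=0$ for $k>t$ and that $\sum_kq_k=1$. By induction on $t$, $u_k(x_t)=n\sigma_k$ for $k\ge t$. So at $p_t$ the term with index $k\ge t$ equals $(n-\theta q_k)\sigma_k^2$. Term $t$ is at least $(n-1)\sigma_t^2>0$, so the constant term is inactive and $\sum_kq_k=1$. A term $k>t$ with $\theta q_k>0$ would be less than $n\sigma_k^2\le(n-1)\sigma_t^2$, and so could not attain the maximum. This proves the claim.

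The output $x$ lies in $x_0+\operatorname{span}\{g_1,\dots,g_T\}$. By the claim, its coordinates satisfy

$$\sum_{k=1}^T(n-u_k/\sigma_k)=b/\lambda. \tag{9}$$

Since $1-1/n\ge e^{-2/n}$, $T/n\le m$ and $n\le3T$, we have $n^2\sigma_k^2\ge\delta_0^2/(12T)$. Let $C$ be diagonal, with entry $1$ on $e_b$ and entry $1-\delta_0^2/(12Tn^2\sigma_k^2)\in[0,1]$ on $e_k$. Then $H(Cp)\le H(p)$ for every $p$. Define isometries

$$Up=\big(C^{1/2}p,\ (I-C)^{1/2}p,\ 0\big),\qquad U'p=\big(C^{1/2}p,\ 0,\ (I-C)^{1/2}p\big),$$

so that $U^\top U'=C$. Let $F$ be the function $f$ of Lemma B.1.

The method is coordinate-free, so by Lemma B.1 and induction its runs on $F$ from $Ux_0$ and $U'x_0$ output $Ux$ and $U'x$. The two initial points are at distance $\delta_0/\sqrt6$. Both are within distance $1$ of the point $Ue_b/2=U'e_b/2$, where $F$ attains its minimum value $0$.

We have $F(Ux)\ge\lambda(\frac12-b)-\lambda^2/2$, so $\epsilon$-optimality forces $b\ge1/4$. By Cauchy–Schwarz and (9),

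$$K^2\delta_0^2\ge\|Ux-U'x\|^2=\frac{\delta_0^2}{6T}\sum_k\Big(\frac{u_k}{n\sigma_k}\Big)^2\ge\frac{\delta_0^2}6\Big(\frac b{\lambda nT}-1\Big)^2 .$$

Hence $b/(\lambda nT)\le1+\sqrt6K\le4K$, which gives $2T+T^2/m\ge\kappa/(128K)$. One of the two terms on the left is at least $\kappa/(256K)$, and the theorem follows. ∎
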